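# Combining Arbitrary Strategies for Multiarmed Bandit Problems and Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that combines finitely many strategies for a stochastic multiarmed bandit, with no assumption on the strategies. In the limit it selects a strategy whose expected total reward is overtaken by no other. We prove a finite-time guarantee with an exploration requirement that is optimal up to a constant in the worst case. We also determine exactly which rates $\rho_t$ are attainable for the probability of a wrong selection at time $t$. The condition is $\ln(1/\rho_t)=o(\sum_{s<t}\rho_s)$ in general, and $\ln(1/\rho_t)=o(t)$ when every strategy tries every arm. These results correct and strengthen a theorem of Chang and Choe and answer their question about convergence rates.

## 1. Introduction

A player facing a stochastic multiarmed bandit (MAB) often has several strategies at hand and does not know which one suits the bandit. She may then choose a strategy at each time and let it choose the arm. This is harder than choosing among arms: the rewards of a strategy are neither independent nor identically distributed, and a strategy that starts badly may end well. We ask how fast the probability of choosing an inferior strategy can be driven to zero.

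Let $A=\{1,\dots,K\}$ be the set of arms. Rewards lie in $[0,1]$ and are independent, and those of arm $a$ have a common unknown law with mean $\mu_a$. Put $\mu^*=\max_a\mu_a$. A strategy $\phi=\{\phi_n\}$ maps each history $h$ of $n-1$ plays and rewards to a distribution $\phi_n(h)$ over $A$. A *run* of $\phi$ starts from the empty history and sees only its own plays and rewards. Let $P_a^\phi(n)$ be the probability that a run plays $a$ at its $n$th step, and put

$$r_\phi(n)=\sum_{a\in A}P^\phi_a(n)\mu_a,\qquad V_\phi(L)=\frac1L\sum_{n=1}^L r_\phi(n).\tag{1}$$

A set $\Phi$ of $M\ge2$ strategies is given. At time $t$ a *combining algorithm* uses its past observations and private randomization to select $S_t\in\Phi$. It then plays an arm $I_t$ that has positive probability under $S_t$ after some history.

Chang and Choe [1] proposed $\epsilon_t$-comb$(\Phi)$, which applies $\epsilon_t$-greedy selection to one run of each strategy. Their Theorem 1 assumes $\epsilon_t\to0$, $\sum_t\epsilon_t=\infty$, $P_a^\phi(n)\ge\alpha>0$, and $P^\phi(n)\to d^\phi$. It asserts that $S_t$ maximizes $\sum_a d_a^\phi\mu_a$ with probability tending to one. They leave the convergence rate open and regard the convergence rates of the individual strategies as essential to it.

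That theorem has three limitations. The positivity assumption excludes strategies that are asymptotically optimal in the sense of Robbins [2], unless all arms are optimal. The conclusion does not distinguish strategies with equal limits. Finally, the theorem is false as stated, and no rule using a single run of each strategy can repair it (Proposition 5). We therefore allow fresh runs.

We use a version of the overtaking criterion [3]. Say that $\psi$ *overtakes* $\phi$ *at* $\ell$ if

$$V_\psi(\ell)>V_\phi(\ell)\quad\text{and}\quad V_\psi(L)\ge V_\phi(L)\ \text{ for all }L>\ell.$$

Overtaking at some $\ell$ is transitive and irreflexive. Hence the set $\Phi^*$ of strategies overtaken by no member of $\Phi$ is nonempty. If the limits $v_\phi=\lim_L V_\phi(L)$ exist, as they do in [1], then $\Phi^*\subseteq\arg\max_\phi v_\phi$. The criterion also breaks ties between limits: of two strategies with regrets asymptotic to $c_1\ln L$ and $c_2\ln L$, where $c_1<c_2$, it rejects the second.

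A *rate* is a sequence $\rho_t\in(0,1]$ tending to zero. It is *attainable* if some algorithm has $\Pr\{S_t\notin\Phi^*\}=O(\rho_t)$ for every $\Phi$ and every bandit, with a constant that may depend on both. This paper provides an algorithm, $\epsilon_t$-rank$(\Phi)$, and the following results.

1. For arbitrary strategies it satisfies $\Pr\{S_t\in\Phi^*\}\to1$, with a finite-time guarantee that is optimal up to a constant in the worst case (Theorem 1 and Proposition 6).

2. A rate is attainable if and only if
$$\ln(1/\rho_t)=o\Big(\sum_{s<t}\rho_s\Big)\tag{2}$$
(Theorem 1 and Proposition 7). Thus $g(t)/t$ is attainable whenever $g(t)\to\infty$ and $g(t)=o(t)$, but $1/t$ is not. No convergence rate of any strategy is needed.

3. Under the positivity assumption of [1], a rate is attainable if and only if $\ln(1/\rho_t)=o(t)$ (Theorem 3 and Proposition 7). In contrast, $\epsilon_t$-comb selects each inferior strategy with probability at least $\epsilon_t/M$, which is not summable.

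4. Any other notion of "best" that can be learned from the rewards of runs can be learned at every rate satisfying (2). Theorem 4 characterizes these notions.

## 2. Related Work

For ordinary arms, Auer et al. [4, Theorem 3] showed that $\epsilon_t$-greedy errs with probability $O(1/t)$ when a lower bound on the gap is known. Zhan et al. [5] obtained this order for Tsallis-INF without such knowledge. Our results show that this order is lost when arms are replaced by strategies, but only by an arbitrarily slowly growing factor. Ashutosh et al. [6] found a similar price in cumulative regret when the reward range or tail bounds are unknown. Our lower bounds hold with known range and known strategies.

Work on combining learning algorithms, including [7, 8], mostly concerns cumulative reward. Arora et al. [9] and Cutkosky et al. [10] obtain gap-dependent regret bounds when regret bounds for the base algorithms are supplied and one base algorithm is separated from the rest by a gap. Both use independent copies of a base algorithm, as we do. Pacchiano et al. [11] need no supplied bounds. They obtain regret $\tilde O(dM\sqrt T+d^2\sqrt{MT})$ when the best run has regret at most $d\sqrt t$ at all times $t\le T$. In the worst case, a cost of roughly $\sqrt T$ is unavoidable [12]. These results do not bound the probability of a wrong selection at a given time.

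Jamieson and Talwalkar [13] identify the best of several deterministic sequences that converge at unknown rates. In our problem one run need not reveal the value of its strategy, and limits need not exist.

Several of our tools are borrowed. Spreading a budget over run lengths is in the spirit of Hyperband [14]. Feeding a learner from queues of stored rewards appears in [15, 16]. Our elimination rule is related to Tversky's lexicographic semiorders [17], modified to avoid their cycles. Theorem 4 adapts the topological approach of Dembo and Peres [18]; see [19, 20] for recent work on testability and on rates of sequential identification. To our knowledge, selection under the overtaking order and the exact rate conditions above are new.

## 3. Algorithm and Convergence

The algorithm keeps one *main run* of each strategy. It evaluates the strategies with separate *test runs*, organized in stages. Let

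$$m(n,L)=\lfloor n/f(L)\rfloor,$$

where $f$ is increasing and $f(L)\ge L$. Call $L$ *active* at stage $n$ if $m(n,L)\ge1$. Stage $n$ requires, for each $\phi$ and each active $L$, the first $L$ rewards of $m(n,L)$ independent runs of $\phi$. Their average is denoted by $\hat V_\phi(n,L)$. Stage $0$ is vacuous. Either of the following schemes may be used.

*Direct testing.* Here $f(L)=2L(1+\ln L)^2$, and we put $\kappa=M$. Each strategy has test runs numbered $1,2,\dots$. Stage $n$ asks that, for every $L$, the first $m(n,L)$ of them have made $L$ steps. A *test play* makes one missing step of the first incomplete stage. Since $\sum_L1/f(L)\le1$, stage $n$ involves $M\sum_Lm(n,L)\le Mn$ steps in all. This scheme does not need to observe the arms.

*Replay testing.* Here $f(L)=L$, and we put $\kappa=K$. We keep a list $Y_{a,1},Y_{a,2},\dots$ of recorded rewards for each arm. For each pair $(\phi,L)$, a simulation performs consecutive runs of $\phi$ of length $L$. When it requests arm $a$ for the $i$th time, counted over all its runs, it receives $Y_{a,i}$. Stage $n$ asks for the first $m(n,L)$ runs of each simulation.

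Simulation costs no plays, so we complete all the stages that the lists allow. In the first incomplete stage, some simulation $(\phi,L)$ is waiting for the next entry of some list $a$. A *test play* selects $\phi$, plays $a$, and records the reward. Stage $n$ uses only the first $n$ entries of each list. It is therefore complete once all lists have $n$ entries, and while it is incomplete no list of length $n$ is extended.

In both schemes, **$\kappa n$ test plays suffice to complete stage $n$**. For $\delta\in(0,1]$ and active $L$, put

$$\eta(n,L,\delta)=\sqrt{\frac{\ln(4Mn^3/\delta)}{2m(n,L)}}.$$

**The $\tau=\epsilon_t$-rank$(\Phi)$ Algorithm**

(1) *Initialization*: choose a testing scheme and sequences $\epsilon_t,\delta_t\in(0,1]$. Set $t=1$.

(2) *Loop*:

- (2.1) Let $n=n_t$ be the last completed stage, and set $C=\Phi$.
- (2.2) For each active $L$, from the largest to the smallest, list $C$ in decreasing order of $\hat V_\phi(n,L)$. If the estimates of two neighbors differ by more than $2\eta(n,L,\delta_t)$, delete everything below the first such jump.
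- (2.3) Let the *leader* $\hat S_t$ be the first member of $C$ in a fixed ordering of $\Phi$.
- (2.4) With probability $\epsilon_t$, make a test play. Otherwise select $S_t=\hat S_t$ and advance its main run by one step. Set $t\leftarrow t+1$.

Long horizons take priority in (2.2), but their estimates are the least accurate. Cutting only at a jump ensures that the noise there never removes a strategy while keeping one that is no better.

To measure difficulty, call $(\ell,\Delta)$ a *witness* against $\phi$ if some $\psi$ overtakes $\phi$ at $\ell$ and $[V_\phi(\ell),V_\psi(\ell)]$ contains an open interval of length $\Delta>0$ free of the values $V_\chi(\ell)$, $\chi\in\Phi$. Every $\phi\notin\Phi^*$ has a witness, since one may take $\Delta=(V_\psi(\ell)-V_\phi(\ell))/(M-1)$. Let $\Phi(H)$ be the set of strategies having a witness with $f(\ell)/\Delta^2\le H$. Then $\Phi(H)=\Phi\setminus\Phi^*$ for all large $H$. The algorithm is not told $H$.

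Write $E_t=\sum_{s<t}\epsilon_s$. The theorem below says that a strategy is excluded as soon as the expected amount of testing is sufficient for one of its witnesses.

**Theorem 1.** *Consider $\epsilon_t$-rank$(\Phi)$ with any bandit and any finite $\Phi$.*

*(a) If $H\ge1$ and*

$$E_t\ge200\,\kappa H\ln(60MH/\delta_t),\tag{3}$$

*then $\Pr\{\hat S_t\in\Phi(H)\}\le2\delta_t$ and $\Pr\{S_t\in\Phi(H)\}\le\epsilon_t+2\delta_t$.*

*(b) If $\epsilon_t\to0$, $\sum_t\epsilon_t=\infty$, and $\delta_t=\exp(-\sqrt{E_t})$, then $\Pr\{S_t\in\Phi^*\}\to1$. Moreover, almost surely $\hat S_t\in\Phi^*$ for all large $t$.*

*(c) If a rate $\rho_t$ satisfies (2) and $\epsilon_t=\delta_t=\rho_t/3$, then $\Pr\{S_t\notin\Phi^*\}\le\rho_t$ for all large $t$.*

*Proof.* We may generate all randomness in advance: the switching coins, the main runs, and either the test runs or the infinite lists with the simulations' own randomization. These ingredients are independent. Then $\hat V_\phi(n,L)$ is defined for every stage, whether or not that stage has been reached.

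A simulation never reads a list entry twice, so each reward it receives is a fresh draw from the requested arm. In both schemes, therefore, $\hat V_\phi(n,L)$ averages $m(n,L)$ independent variables in $[0,1]$ with mean $V_\phi(L)$.

*Step 1: accuracy.* Let $G(\delta)$ be the event that $|\hat V_\phi(n,L)-V_\phi(L)|\le\eta(n,L,\delta)$ for all $\phi$, all $n$, and all active $L$. At most $n$ horizons are active at stage $n$. Hoeffding's inequality and a union bound give

$$\Pr\{G(\delta)^c\}\le\sum_{n\ge1}Mn\cdot\frac{\delta}{2Mn^3}<\delta.\tag{4}$$

Put $\delta=\delta_t$ and $\Lambda=\ln(60MH/\delta)$. We claim that, for $\Delta\in(0,1]$,

$$n\ge96H\Lambda\ \text{ and }\ f(\ell)/\Delta^2\le H\quad\Longrightarrow\quad \ell\text{ is active and }4\eta(n,\ell,\delta)<\Delta.\tag{5}$$

Indeed $n\ge H\ge f(\ell)$, so $\ell$ is active and $m(n,\ell)\ge n/(2f(\ell))$. Hence $16\eta^2\le16H\Delta^2\ln(4Mn^3/\delta)/n$. Using $\ln n\le n/(96H)+\ln(96H/e)$ and $4(96/e)^3<60^3$, we obtain

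$$16H\ln(4Mn^3/\delta)<\frac n2+48H\Lambda\le n.$$

This proves (5).

*Step 2: the number of stages.* Suppose that indicators $\xi_s$ have conditional means, given the past, at least $q_s$, where the $q_s$ are constants with sum $Q$. Then $\mathbb E\,2^{-\sum\xi_s}\le e^{-Q/2}$, and Markov's inequality gives

$$\Pr\Big\{\sum_s\xi_s\le Q/2\Big\}\le2^{Q/2}e^{-Q/2}\le e^{-Q/8}.\tag{6}$$

Let $Z_t$ be the number of test plays before time $t$. By (3) and (6), $Z_t\ge100\kappa H\Lambda$ except with probability $e^{-25\Lambda}\le\delta$. In that case $n_t\ge\lfloor100H\Lambda\rfloor\ge96H\Lambda$.

*Step 3: elimination.* Assume that $G(\delta)$ holds and $n=n_t\ge96H\Lambda$. Take $\phi\in\Phi(H)$, with witness $(\ell,\Delta)$ and overtaking strategy $\psi$.

At an active horizon $L>\ell$ we have $V_\psi(L)\ge V_\phi(L)$, and so

$$\hat V_\phi(n,L)-\hat V_\psi(n,L)\le2\eta(n,L,\delta).$$

Every strategy deleted at this horizon lies more than $2\eta(n,L,\delta)$ below every strategy retained. The algorithm therefore cannot delete $\psi$ and retain $\phi$. When it reaches $\ell$, which is active by (5), either $\phi$ has been deleted or both $\phi$ and $\psi$ belong to $C$.

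In the second case, the free interval divides $C$ into an upper part containing $\psi$ and a lower part containing $\phi$. By (5), every estimate in the upper part exceeds every estimate in the lower part by at least

$$\Delta-2\eta(n,\ell,\delta)>2\eta(n,\ell,\delta).$$

The first jump occurs at or above this boundary, so $\phi$ is deleted. Thus $\hat S_t\notin\Phi(H)$. Together with (4) and Step 2, this proves (a), since $S_t=\hat S_t$ unless a test play is made.

*Step 4: limits.* Fix $H\ge1$ with $\Phi(H)=\Phi\setminus\Phi^*$. In both (b) and (c) we have $E_t\to\infty$, $\delta_t\to0$, and $\ln(1/\delta_t)=o(E_t)$. Hence (3) holds for all large $t$, which gives the probability statements.

The events $G(\delta)$ increase as $\delta$ decreases. By (4), almost surely $G(\delta_t)$ holds for all large $t$. Also $Z_t/E_t\to1$ almost surely, by the strong law for independent indicators. Step 3 therefore applies for all large $t$, almost surely. $\square$

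Theorem 1 gives the extension of [4, Theorem 3] asked for in [1]. Suppose that the limits $v_\phi$ exist, that the two largest distinct limits differ by $d$, and that $|V_\phi(L)-v_\phi|\le d/4$ for all $\phi$ and all $L\ge\ell$. Then $(\ell,d/2)$ is a witness against every strategy whose limit is not maximal. With replay testing, $\epsilon_t=\min\{1,cK\ell/(d^2t)\}$ for $c>800$, and $\delta_t=1/t$, such a strategy is selected with probability $O(1/t)$. Part (c) shows what is possible without knowing $\ell$ or $d$.

The reward range need not be known for (b) and (c). At time $t$, multiply $\eta$ by $b_t$, where $b_t\to\infty$ slowly enough that $b_t^2\ln(b_t/\delta_t)=o(E_t)$. Once $b_t$ exceeds the range, the proof applies to the rescaled rewards, with $b_t^2H$ in place of $H$.

The guarantee carries over to the arms played. Let $R_\pi(T)$ denote the expected regret of $\pi$ against $\mu^*$ over $T$ plays.

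**Corollary 2.** *(a) In Theorem 1(b) or (c), if $r_\phi(n)\to v_\phi$ for every $\phi$, then $\mathbb E\mu_{I_t}\to\max_\phi v_\phi$.*

*(b) In Theorem 1(c),*

$$R_\tau(T)\le\sum_{\phi\in\Phi^*}R_\phi(T)+\sum_{t\le T}\rho_t+O(1).$$

*If one strategy overtakes all the others, the first sum equals $\min_{\phi\in\Phi}R_\phi(T)$ for large $T$.*

*Proof.* Let $U_t$ be the step number of the main run advanced at time $t$, with $U_t=0$ for a test play. The pair $(S_t,U_t)$ is independent of the main runs, so $\mathbb E[\mu_{I_t}\mid S_t=\phi,U_t=n]=r_\phi(n)$ for $n\ge1$. Each such pair $(\phi,n)$ occurs at most once, so $\sum_t\Pr\{1\le U_t\le u\}\le Mu$ for every $u$. Since $\epsilon_t\to0$, it follows that $U_t\to\infty$ in probability. Now (a) follows from $\Phi^*\subseteq\arg\max v_\phi$.

For (b), each main run makes at most $T$ steps, and the terms $\mu^*-\mu_{I_t}$ are nonnegative. The main run of $\phi\in\Phi^*$ therefore contributes at most $R_\phi(T)$. For large $t$, any other kind of play has probability at most $\rho_t$, and it costs at most one. $\square$

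We remark that (a) justifies, for our algorithm, the decomposition suggested in [1]. If $A$ is partitioned and each block has an asymptotically optimal strategy, then their combination is asymptotically optimal. In (b) the overhead can be $g(T)\ln T+O(1)$ for an arbitrarily slowly increasing $g(T)\to\infty$, without supplied regret bounds or a gap between limits. The $O(1)$ term depends on the instance, so there is no conflict with [12].

We next return to the positivity assumption. It lets the leader gather the data needed to evaluate its competitors. Consider two variants of replay testing, in both of which $S_t=\hat S_t$ at all times.

- (i) Suppose that $P_a^\phi(1)\ge\alpha>0$ for all $a$ and $\phi$, as the assumption of [1] implies. A test play now consists of the first step of a fresh run of the leader. Its reward is recorded.
- (ii) Suppose that $\phi_n(h)(a)\ge\alpha>0$ for all $\phi,n,h,a$. We make no test plays, record all rewards of the main runs, and set $E_t=t-1$. No strategy is ever restarted on the bandit itself.

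**Theorem 3.** *In either variant, $\Pr\{S_t\in\Phi(H)\}\le2\delta_t$ whenever $H\ge1$ and*

$$\alpha E_t\ge200H\ln(60KMH/\delta_t).$$

*If a rate satisfies $\ln(1/\rho_t)=o(t)$, then $\Pr\{S_t\notin\Phi^*\}\le\rho_t$ for all large $t$, on taking $\delta_t=\rho_t/2$ and, in (i), a suitable $\epsilon_t\to0$.*

*Proof.* Given the past, each list grows at time $s$ with probability at least $\alpha\epsilon_s$ in (i) and at least $\alpha$ in (ii). By (6), all lists have at least $\alpha E_t/2\ge100H\Lambda$ entries before time $t$, except with probability $Ke^{-\alpha E_t/8}\le\delta_t$. Then $n_t\ge96H\Lambda$. The event $G(\delta_t)$ depends only on the infinite lists and the simulations' randomization, and not on when entries are revealed. Steps 1 and 3 therefore apply unchanged.

For the last claim it suffices that $\ln(2/\delta_t)=o(E_t)$. This is immediate in (ii). In (i), let $u_t=\sup_{s\ge t}s^{-1}\ln(2/\delta_s)$, which decreases to zero, and take $\epsilon_t=\min\{1,\sqrt{u_t}\}$. Then $E_t\ge(t-1)\epsilon_t$ and $\ln(2/\delta_t)\le tu_t=o(E_t)$. $\square$

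Finally, we determine which other notions of "best" could replace overtaking. Number the strategies $1,\dots,M$. Let $\mathcal V$ be the set of profiles $V=(V_i(L))_{i,L}$ obtained through (1) from arrays $r\in[0,1]^{M\times\mathbb N}$. In the product topology, $r\mapsto V$ is a homeomorphism onto $\mathcal V$.

A *criterion* consists of sets $D_1,\dots,D_M\subseteq\mathcal V$, where $V\in D_i$ means that strategy $i$ should be rejected. An algorithm is *blind* if it can only start runs, continue them, and observe their rewards. Recall that an $F_\sigma$ set is a countable union of closed sets.

**Theorem 4.** *The following are equivalent.*

*(a) Some blind algorithm has $\Pr\{V\in D_{S_t}\}\to0$ for every bandit and every set of $M$ strategies.*

*(b) There are $F_\sigma$ sets $B_i\supseteq D_i$ with $\bigcap_iB_i=\emptyset$.*

*(c) For every rate satisfying (2), some blind algorithm has $\Pr\{V\in D_{S_t}\}\le\rho_t$ for all large $t$, for every bandit and every set of $M$ strategies.*

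*Proof.* Clearly (c) implies (a).

Assume (a). Take two arms paying $1$ and $0$. Let strategy $i$ choose the first arm at step $n$ with probability $r_i(n)$, regardless of its history. Then $\Pr\{S_t=i\}$ is a polynomial in finitely many coordinates of $r$, and hence is continuous in $V$. The sets

$$B_i=\bigcup_k\bigcap_{t\ge k}\big\{V:\Pr\{S_t=i\}\le1/(2M)\big\}$$

satisfy (b).

Assume (b), and write $B_i=\bigcup_kB_{i,k}$ with closed sets increasing in $k$. Use direct testing with $\epsilon_t=\delta_t=\rho_t/3$, but choose the leader as follows. Let $Q_t$ be the set of profiles within $\eta(n_t,L,\delta_t)$ of every estimate at every active $L$. Let $k_i$ be the least $k$ for which $B_{i,k}$ meets $Q_t$, or $\infty$ if there is none. The leader maximizes $k_i$.

Fix the true profile $V$. Choose $j$ with $V\notin B_j$, and choose $k$ so that $V\in B_{i,k}$ whenever $V\in B_i$. Since $B_{j,k}$ is closed, there are $\ell$ and $\Delta\in(0,1]$ such that it contains no profile within $\Delta$ of $V$ at all horizons up to $\ell$.

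Apply Steps 1 and 2 with $H=f(\ell)/\Delta^2$. For large $t$, with probability at least $1-2\delta_t$, we have $V\in Q_t$ and $4\eta(n_t,L,\delta_t)<\Delta$ for all $L\le\ell$. Then $Q_t$ misses $B_{j,k}$, so $k_j>k\ge k_i$ for every $i$ with $V\in D_i$. No such $i$ is the leader, which gives (c). $\square$

In particular, the convergence assumption of [1] cannot be removed for blind algorithms simply by ranking strategies by $\limsup_LV_i(L)$. Take $M=2$ and restrict to $r_1\equiv1/2$. The sequences $r_2$ with $\limsup V_2=1$ form a dense $G_\delta$ subset of $D_1$. By Baire's theorem, any $F_\sigma$ set $B_1\supseteq D_1$ contains a nonempty relatively open set. That set contains an eventually zero sequence, which belongs to $D_2$. So (b) fails. The argument for $\liminf$ is symmetric.

## 4. Examples and Lower Bounds

We consider three examples. In all of them the algorithm may know $\Phi$ completely and observe the arms. The first shows why fresh runs are needed.

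**Proposition 5.** *There are two strategies satisfying the assumptions of [1, Theorem 1], and two bandits, with the following property. For every algorithm that only advances one run of each strategy, the two probabilities of selecting the strategy with the smaller limit sum to at least $2/9$ at every time.*

*Proof.* Let $K=2$. Each strategy draws its first arm at random and repeats it forever. Strategy $\phi$ draws arm 1 with probability $2/3$, and $\psi$ does so with probability $1/3$. The distributions $P^\phi(n)$ and $P^\psi(n)$ are constant, with entries at least $1/3$.

Arm 1 always pays $1/2$. Arm 2 pays $0$ in the first bandit and $1$ in the second, so the best strategies are $\phi$ and $\psi$, respectively. With probability $2/9$ both runs draw arm 1. On this event the observations are the same in the two bandits, and either selection is wrong in one of them. $\square$

The proof in [1] applies a law of large numbers for independent trials to the arms chosen within a run. This is the step that fails in the example.

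For the remaining examples, let $\mathrm{kl}$ denote Bernoulli relative entropy. Consider two bandits that differ only in arm $j$, which is Bernoulli with mean $p$ or $p'$. Let $N_j$ count the plays of $j$ before time $t$, and let $F$ be an event determined by the algorithm's observations and randomization before its $t$th reward. The standard change-of-measure inequality [21] states that

$$\mathbb E_p[N_j]\,\mathrm{kl}(p,p')\ge\mathrm{kl}\big({\Pr}_pF,{\Pr}_{p'}F\big)\ge{\Pr}_p(F)\ln\frac1{\Pr_{p'}(F)}-\ln2.\tag{7}$$

Both examples have an arm $\mathsf g$ that always pays $1$ and an arm $\mathsf b$ that always pays $0$. Strategy $\phi_0$ chooses uniformly between these two arms at every step, so $V_{\phi_0}\equiv1/2$.

**Proposition 6.** *Let $K\ge3$, let $\ell=2k$ with $k$ odd, and let $\Delta,\delta\in(0,1/16]$. There are $K-1$ strategies and $K-1$ bandits such that, in each bandit, $(\ell,\Delta)$ is a witness against every strategy outside $\Phi^*$, and the following holds. Suppose that a combining algorithm names at time $t$ a member of $\Phi^*$ with probability at least $1-\delta$ in all these bandits. Then in one of them its expected number of earlier selections outside $\Phi^*$ is at least*

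$$\frac{K-2}{1024}\cdot\frac{\ell}{\Delta^2}\ln\frac1\delta.$$

*Proof.* Besides $\mathsf g$ and $\mathsf b$, take Bernoulli arms $1,\dots,K-2$. Strategy $\phi_j$ plays arm $j$ for $k$ steps. It then plays $\mathsf g$ forever if most of these rewards were $1$, and $\mathsf b$ forever otherwise. Let $\Phi=\{\phi_0,\dots,\phi_{K-2}\}$ and $\theta=4\Delta/\sqrt k\le1/4$. In bandit $0$, arms $1,\dots,K-2$ have mean $1/2-\theta$. Bandit $j$ differs from it only in that arm $j$ has mean $1/2+\theta$.

Write $k=2q+1$ and $w(p)=\Pr\{\mathrm{Bin}(k,p)>k/2\}$. For $|p-1/2|\le\theta$,

$$w'(p)=k\binom{2q}{q}4^{-q}\big(4p(1-p)\big)^q\ge\frac{k}{\sqrt{2k}}\,(1-4q\theta^2)\ge\frac{\sqrt k}2,$$

because $\binom{2q}{q}4^{-q}\ge1/\sqrt{2k}$ and $4q\theta^2\le32\Delta^2\le1/8$. By symmetry, $w(1/2\pm\theta)=1/2\pm\beta$ with $\beta\ge2\Delta$.

At every horizon, $V_{\phi_j}(L)-1/2$ has the same sign as $\mu_j-1/2$. At $L=\ell$ its absolute value is $(\theta+\beta)/2\ge\Delta$. Thus $\Phi^*=\{\phi_j\}$ in bandit $j$, for $j=0,\dots,K-2$, and the witnesses are as claimed.

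Next,

$$\mathrm{kl}(\tfrac12-\theta,\tfrac12+\theta)=2\theta\ln\frac{1+2\theta}{1-2\theta}\le16\theta^2=\frac{512\Delta^2}{\ell}.$$

Apply (7) to bandits $0$ and $j$, with $F$ the event that $\phi_0$ is named. The right side is at least $(1-\delta)\ln(1/\delta)-\ln2\ge\frac12\ln(1/\delta)$. In bandit $0$, therefore, $\mathbb E N_j\ge\ell\ln(1/\delta)/(1024\Delta^2)$. Arm $j$ can be played only by selecting $\phi_j$, so summing over $j$ completes the proof. $\square$

With $\epsilon_s\equiv1$, the quantity $E_t$ counts all plays before time $t$. Hence, for $\delta\le1/(MH)$, the replay threshold (3) cannot be lowered in general by more than an absolute constant factor, whatever algorithm is used. On these examples the threshold for direct testing is larger by only a factor $O(\ln^2\ell)$.

The third example shows that the rate conditions are necessary, even for one fixed pair of strategies. Take arms $\mathsf g$ and $\mathsf b$, and a Bernoulli arm 1 with mean $p\in[1/2,3/4]$. At step $n$, strategy $\psi$ *favors* $\mathsf g$ if its total reward from arm 1 exceeds $(n-1)/4+n^{3/4}$, and favors $\mathsf b$ otherwise. It plays arm 1 with probability $1/2$, the favored arm with probability $3/8$, and the remaining arm with probability $1/8$.

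The total reward from arm 1 has law $\mathrm{Bin}(n-1,p/2)$. By Chebyshev's inequality, the probability of favoring $\mathsf g$ tends to $0$ if $p=1/2$ and to $1$ if $p>1/2$. Thus $P^\psi(n)$ converges, with

$$v_\psi=3/8\quad\text{if }p=1/2,\qquad v_\psi=p/2+3/8>5/8\quad\text{if }p>1/2.$$

Let $\phi_0'$ play uniformly among the three arms. Its value is $(1+p)/3\in[1/2,7/12]$. Against either $\phi_0$ or $\phi_0'$, the strategy $\psi$ is best exactly when $p>1/2$. Write $e_t(p)=\Pr_p\{S_t\notin\Phi^*\}$.

**Proposition 7.** *(a) Let $\Phi=\{\phi_0,\psi\}$ and let $\rho_t$ be a rate. If a combining algorithm has $e_t(p)=O(\rho_t)$ for every $p$, then (2) holds.*

*(b) Let $\Phi=\{\phi_0',\psi\}$, which satisfies the assumptions of [1] and of both variants in Theorem 3 with $\alpha=1/8$. If an algorithm has $e_t(p)\to0$ for every $p$, then $\ln(1/e_t(1/2))=o(t)$.*

*Proof.* For (a), choose constants $C_p$ with $e_t(p)\le C_p\rho_t$ for all $t$. When $p=1/2$, every play of arm 1 is a wrong selection, so $\mathbb E_{1/2}N_1\le C_{1/2}\sum_{s<t}\rho_s$. For $p>1/2$, inequality (7) with $F=\{S_t=\phi_0\}$ gives

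$$C_{1/2}\,\mathrm{kl}(1/2,p)\sum_{s<t}\rho_s\ge(1-o(1))\ln\frac1{C_p\rho_t}-\ln2=(1-o(1))\ln\frac1{\rho_t}.$$

Consequently

$$\limsup_{t\to\infty}\frac{\ln(1/\rho_t)}{\sum_{s<t}\rho_s}\le C_{1/2}\,\mathrm{kl}(1/2,p).$$

Letting $p\downarrow1/2$ proves (2).

For (b), exchange the two bandits in (7), take $F=\{S_t=\psi\}$, and use $N_1\le t$. This gives

$$t\,\mathrm{kl}(p,1/2)\ge(1-o(1))\ln\frac1{e_t(1/2)}-\ln2.$$

Divide by $t$, let $t\to\infty$, and then let $p\downarrow1/2$. $\square$

If $e_t(1/2)=O(\rho_t)$, part (b) forces $\ln(1/\rho_t)=o(t)$. Together with Theorems 1(c) and 3, Proposition 7 therefore proves both characterizations stated in Section 1.

## 5. Concluding Remarks

Probabilistic $\epsilon_t$-switching, used with fresh runs and an elimination rule that works from long horizons to short ones, finds a strategy that is not overtaken in any finite set of strategies. The attainable convergence rates are exactly those satisfying (2). Under the positivity assumption of [1], they are exactly the subexponential rates.

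The time from which these rates hold depends on the instance through (3), and Proposition 6 shows that such dependence is unavoidable. We have not optimized the constants, and the memory used for testing grows with time. It would be useful to know whether the same guarantees hold with a bounded number of stored runs, and whether adaptive testing can replace the worst-case quantity $\kappa H$ by a sum of the difficulties of the individual strategies.

## References

[1] H. S. Chang and S. Choe, "Combining multiple strategies for multiarmed bandit problems and asymptotic optimality," *Journal of Control Science and Engineering*, Article ID 264953, 2015.

[2] H. Robbins, "Some aspects of the sequential design of experiments," *Bulletin of the American Mathematical Society*, vol. 58, pp. 527–535, 1952.

[3] C. C. von Weizsäcker, "Existence of optimal programs of accumulation for an infinite time horizon," *Review of Economic Studies*, vol. 32, pp. 85–104, 1965.

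[4] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[5] J. Zhan, Y. Han, and Z. Zhang, "Last-iterate analyses of FTRL with the 1/2-Tsallis entropy in stochastic bandits," arXiv:2510.22819.

[6] K. Ashutosh, J. Nair, A. Kagrecha, and K. Jagannathan, "Bandit algorithms: letting go of logarithmic regret for statistical robustness," in *Proceedings of AISTATS*, 2021.

[7] D. P. de Farias and N. Megiddo, "Combining expert advice in reactive environments," *Journal of the ACM*, vol. 53, pp. 762–799, 2006.

[8] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a band of bandit algorithms," in *Proceedings of COLT*, 2017.

[9] R. Arora, T. V. Marinov, and M. Mohri, "Corralling stochastic bandit algorithms," in *Proceedings of AISTATS*, 2021.

[10] A. Cutkosky, A. Das, and M. Purohit, "Upper confidence bounds for combining stochastic bandits," arXiv:2012.13115.

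[11] A. Pacchiano, C. Dann, and C. Gentile, "Data-driven online model selection with regret guarantees," in *Proceedings of AISTATS*, 2024.

[12] A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, et al., "Model selection in contextual stochastic bandit problems," in *Proceedings of NeurIPS*, 2020.

[13] K. Jamieson and A. Talwalkar, "Non-stochastic best arm identification and hyperparameter optimization," in *Proceedings of AISTATS*, 2016.

[14] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar, "Hyperband: a novel bandit-based approach to hyperparameter optimization," *Journal of Machine Learning Research*, vol. 18, 2018.

[15] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," in *Proceedings of ICML*, 2013.

[16] T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović, "Offline evaluation of online reinforcement learning algorithms," in *Proceedings of AAAI*, 2016.

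[17] A. Tversky, "Intransitivity of preferences," *Psychological Review*, vol. 76, pp. 31–48, 1969.

[18] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, pp. 106–117, 1994.

[19] P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946.

[20] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673.

[21] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: the true shape of regret in bandit problems," *Mathematics of Operations Research*, vol. 44, pp. 377–399, 2019.
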